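# Make Workers Work Together: Exact Proximal Steps for the Planar Fused Lasso in Polylogarithmic Parallel Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal methods lose their parallel speedup when the regularizer couples the coordinates, and the fused lasso is a standard example. This paper shows that on every planar graph with $m$ vertices and arbitrary nonnegative weights, the proximal operator of the fused lasso can be evaluated exactly and deterministically in $O(\log^8 m)$ parallel arithmetic steps with polynomially many processors. For rational data the problem is therefore in NC. The result covers anisotropic total variation denoising of images. Its core is an $O(\log^4 m)$-step algorithm for minimum cuts and maximum flows in planar networks with any number of sources and sinks and arbitrary capacities. Earlier polylogarithmic algorithms for that problem restricted either the capacities or the terminals. Unless P = NC, the result extends neither to three stacked grids with unit weights nor to planar penalties with offsets. The number of processors is a large polynomial, so the contribution is theoretical.

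## 1 Introduction

Many learning problems take the form

$$\min_{\mathbf x\in\mathbb R^m} f(\mathbf x)+h(\mathbf x),\tag{1}$$

where $f$ is an average of smooth losses and $h$ is a convex regularizer. Proximal methods alternate gradient steps on $f$ with evaluations of

$$\mathrm{Prox}_{\eta,h}(\mathbf y)=\arg\min_{\mathbf x}\ \tfrac1{2\eta}\|\mathbf x-\mathbf y\|_2^2+h(\mathbf x).$$

Gradients are easy to distribute. Li, Xu, Zhong and Ling [1] observed that a coupled proximal operator then limits the whole system, with the fused lasso as one of their examples. They let each worker evaluate its own proximal operator. This raises throughput, but each evaluation takes as long as before. We ask whether a *single* evaluation is inherently sequential.

We study the fused lasso [2] on a graph $(V,E)$ with $|V|=m$:

$$h(\mathbf x)=\sum_{uv\in E}c_{uv}|x_u-x_v|,\qquad c_{uv}\ge0.\tag{2}$$

A chain gives the penalty in [1], and a square grid gives the anisotropic form of total variation [3]. Splitting methods for grids run in parallel but only converge to the answer [4]. Exact methods use minimum cuts in a network where every vertex may have a supply or a demand [5, 6].

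Maximum flow in general networks is P-complete [7]. With one source and one sink it is in NC for planar graphs [8] and for one-crossing-minor-free graphs [9]. Joining many sources to a common source destroys planarity, so those results do not apply to (2). Miller and Naor [10] studied planar networks with many terminals. They obtained NC algorithms when the net flow at each terminal is prescribed, or when the terminals lie on few faces, and left the general case open. That case has a near-linear sequential algorithm [11]. For *polynomially bounded integer* capacities it is in randomized NC [12], and Sankowski [13] placed it in NC. Scaling extends the latter results to general capacities, but the parallel time then grows linearly with the number of bits. To our knowledge, no polylogarithmic bound was known for arbitrary capacities, or for the exact proximal operator on a grid.

This paper makes three contributions.

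- On planar graphs, the proximal operator of (2) can be evaluated exactly in $O(\log^8m)$ parallel arithmetic steps with polynomially many processors. The bound is independent of the weights and of the input point.
- Planar maximum flow with arbitrary terminals and capacities takes $O(\log^4m)$ such steps, and is in NC for rational capacities.
- Exact evaluation is P-hard on three stacked grids with unit weights. It is also P-hard on planar graphs if $|x_u-x_v|$ is replaced by $|x_u-x_v-d_{uv}|$.

Several ingredients have precedents. Fixing labels by solving a local subproblem is known as partial optimality [14]. Unwrapped copies of a graph appear in the analysis of belief propagation [15], and dynamic programming over self-overlapping regions appears in [16]. The passage from cuts to the proximal operator is Megiddo's parametric search [17]. The new part is a way to use self-overlapping regions to remove all unstable regions below a given size, and to double that size in each round.

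## 2 Traditional Evaluation by Minimum Cuts

We absorb $\eta$ into the weights and write $\mathbf p=\mathrm{Prox}_{1,h}(\mathbf y)$. For a *field* $\mathbf w\in\mathbb R^V$ and $X\subseteq V$, define

$$\mathcal E(X)=c(\partial X)-w(X),\qquad \Delta_v=\min_{X\ni v}\mathcal E(X)-\min_{X\not\ni v}\mathcal E(X).\tag{3}$$

Here $c(\partial X)$ is the total weight of the edges leaving $X$, and $w(X)=\sum_{v\in X}w_v$. The minimizers of $\mathcal E$ are closed under intersection, so $\{v:\Delta_v<0\}$ is the smallest one.

The link with the proximal operator is classical [5, 6]. Optimality of $\mathbf p$ gives a flow $\phi$ with $|\phi_{uv}|\le c_{uv}$, with net outflow $y_v-p_v$ at each $v$, and with $\phi_{uv}=c_{uv}$ whenever $p_u>p_v$. For the field $w_v=y_v-\lambda$, it follows that

$$\mathcal E(X)=\big[c(\partial X)-\phi(\partial X)\big]+\sum_{v\in X}(\lambda-p_v).$$

The bracket is nonnegative and vanishes on upper level sets of $\mathbf p$. Thus $\{p>\lambda\}$ and $\{p\ge\lambda\}$ are the smallest and largest minimizers, and

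$$\operatorname{sign}\Delta_v(\lambda)=\operatorname{sign}(\lambda-p_v).\tag{4}$$

The main task is therefore to compute one number $\Delta_v$.

### Reduction to a Grid

A *grid instance* is a rectangle $G$ of $N$ square cells, each with a real field. Each side separates two cells, or a cell and the *exterior*, and has a capacity in $[0,\infty]$. A labeling assigns $+$ or $-$ to every cell and to the exterior. Its energy is the total capacity between unequal labels minus the total field of the $+$ cells. A labeling is *optimal* if it has least energy among those with the same exterior label. Let $\Delta$ be the least energy with exterior $+$ minus the least energy with exterior $-$.

Computing $\Delta_v$ on a planar graph reduces to this problem with $N=O(m^2)$. Keep the component of $v$, and make it 2-connected by adding edges of weight zero and vertices of field zero. Construct a visibility drawing with $v$ lowest. In such a drawing, vertices are disjoint horizontal segments, and edges are internally disjoint vertical segments that meet only their own end vertices. One with integer coordinates of size $O(m)$ can be found in $O(\log^2m)$ parallel time by planar embedding, $st$-numbering and the construction of Tamassia and Vitter [18–20].

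Turn the lattice points into cells. Give capacity $\infty$ to all steps along the segments, except that one step of each edge $uv$ gets $c_{uv}$. Tie the segment of $v$ to the exterior with capacity $\infty$. Put each field $w_u$ on one cell of the segment of $u$, and set all other data to zero. Then $\Delta=\Delta_v$.

## 3 The Search-and-Freeze Algorithm

Suppose that $|w(X)|\le c(\partial X)$ for every set $X$ of cells. Then both constant labelings are optimal, and $\Delta=-w(G)$. The algorithm transforms any instance into one of this kind while preserving $\Delta$.

It looks for sets that violate the inequality, in order of size. A dynamic program that assembles such sets from pieces cannot easily stop the pieces from overlapping. We therefore allow overlaps.

**Sheets.** A *segment* is a nonempty set of consecutive cells in one row. Two segments *touch* if they lie in consecutive rows and share a column. Their *contact* is the set of all sides between them.

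A *sheet* $U$ is a finite graph whose nodes, called *runs*, are labeled by segments, subject to two rules:

- adjacent runs have touching segments;
- the contacts of a run with its different neighbors are disjoint.

Each run has its own copies of the cells of its segment. The size $|U|$ counts all these copies, and $\pi$ sends each copy to its position in $G$. Two cells are *glued* if they are consecutive in one run, or lie in the same column of adjacent runs. Each side of a cell is glued at most once. An unglued side is *free*, and $\partial U$ is the collection of free sides.

The grid is itself a sheet, with its rows as runs. Every subset of the cells of a sheet is a sheet with the inherited gluing. We say that $U$ *lies over* a sheet $\Sigma$ if some map from the cells of $U$ to those of $\Sigma$ preserves positions and sends glued cells to glued cells. A connected sheet is a *disk* if its graph is a tree, and a *ring* if its graph has exactly one cycle.

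**Stability.** For a sign $\sigma$, let

$$E^\sigma(U)=c(\partial U)-\sigma\,w(U),\tag{5}$$

where capacities and fields are counted with multiplicity. The sheet is *stable* if both $E^+(U)$ and $E^-(U)$ are nonnegative. The instance is *$q$-stable* if every disk of size at most $q$ is stable.

**Freezing.** For $Y\subseteq U$, a *hole* of $Y$ in $U$ is a component of $U\setminus Y$ that has no side free in $U$. For $X\subseteq G$, let $\operatorname{fill}(X)$ be $X$ together with its holes in $G$.

The algorithm proposes sets $K\subseteq G$, each with a sign. To *merge* the proposals, group those of equal sign into the components of their intersection graph. Replace each group by the fill of its union, and keep the maximal resulting sets. To *freeze* a set $K$ with sign $\sigma$, give capacity $\infty$ to all sides between two cells of $K$. Then put the field $\sigma\,c(\partial K)$ on one cell of $K$ and zero on the others.

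> **Algorithm 1: Search-and-Freeze**
>
> **Input:** a grid instance with $N$ cells. **Output:** $\Delta$.
>
> For $q=\frac12,1,2,4,\dots$, as long as $q<N$:
>
> 1. **Seed.** For every segment $R$ in parallel, look for an unstable sheet $U$ that is either
>    - a disk of size at most $2q$, with a run labeled $R$ whose removal leaves components of size at most $q$, or
>    - a ring of size at most $q$, with a run labeled $R$ on its cycle.
>
>    If one exists, find a smallest unstable disk or ring $U'$ over $U$. Propose $\operatorname{fill}(\pi U')$ with the sign of $w(U')$.
> 2. Merge the proposals and freeze the resulting sets, called *seeds*.
> 3. **Grow.** For every seed $K$ in parallel, minimize $E^\sigma(U)$ over both signs and all disks of size at most $2q$ with a cell over $K$. Break ties by smallest size. If the minimum is negative, propose $\operatorname{fill}(\pi U)$ with sign $\sigma$, for one minimizer.
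> 4. Merge the proposals and freeze the resulting sets.
>
> Return $-w(G)$.

Two facts drive the algorithm. First, a minimal unstable sheet determines labels of the optimal labelings even when it overlaps itself. Second, in a $q$-stable instance, the sheet $U'$ must pass through the distinguished run $R$. Polynomially many independent searches therefore meet every unstable disk of size at most $2q$, although there may be exponentially many such disks.

## 4 Complexity Analysis

This section states the guarantees. All proofs are in the appendix.

**Assumption 1 (Model).** The workers are synchronous processors with shared memory, concurrent reads and exclusive writes. One step is an addition, subtraction or comparison of data, a multiplication or division by an $O(\log m)$-bit integer, or an ordinary operation on $O(\log m)$-bit words.

**Assumption 2 (Planarity).** The graph in (2) is planar. Its weights are arbitrary nonnegative numbers.

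**Theorem 1.** *Algorithm 1 returns $\Delta$. Under Assumption 1, it runs deterministically in $O(\log^4N)$ steps with $N^{O(1)}$ workers.*

**Theorem 2.** *Under Assumptions 1 and 2, $\mathrm{Prox}_{1,h}(\mathbf y)$ can be computed exactly and deterministically in $O(\log^8m)$ steps with $m^{O(1)}$ workers. For rational data written in binary, computing $\mathrm{Prox}_{\eta,h}(\mathbf y)$ is in NC.*

**Theorem 3.** *Consider a directed planar network with $m$ vertices, nonnegative capacities, and any disjoint sets of sources and sinks. Under Assumption 1, a minimum cut and a maximum flow can be computed deterministically in $O(\log^4m)$ steps with $m^{O(1)}$ workers. For rational capacities written in binary, both problems are in NC.*

Theorem 2 also covers one-sided penalties $c_{uv}(x_u-x_v)_+$. Indeed, $(t)_+=(|t|+t)/2$, and a linear term only shifts $\mathbf y$.

## 5 Limits of Parallel Evaluation

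Both the planarity of the graph and the form of the penalty matter.

**Theorem 4.** *If $\mathrm{Prox}_{\eta,h}(\mathbf y)$ can be computed exactly in NC, for rational data written in binary, for either family below, then P = NC.*

*(a) The penalty (2) with unit weights on the $\ell\times\ell\times3$ grid.*

*(b) The penalties $\sum_{uv}c_{uv}|x_u-x_v-d_{uv}|$ on planar graphs, with parallel edges allowed.*

Part (a) is a short consequence of [7] and the relation between cuts and closure problems [21]. Part (b) needs another idea, because wires cannot cross. Its proof stores a whole computation in one number and passes copies of that number, with alternating signs, through a triangular array. Both reductions use numbers with polynomially many bits, so they concern exact evaluation and say nothing about low accuracy.

## 6 Conclusion

An exact proximal step for the fused lasso can be shared among polynomially many workers in polylogarithmic time on every planar graph. Unless P = NC, this fails once three grids are stacked. We have not optimized the logarithmic exponents or the number of workers, and we make no claim of practical speed. Near-linear total work, and an extension to all graphs excluding a fixed minor, remain open.

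## Appendix

We use the convention $\infty\cdot0=0$. A sheet is *fully stable* if all its subsets are stable.

The energy (5) is additive over components. If $H$ is a hole of $Y$ in $U$, every side leaving $H$ is glued to $Y$. Hence

$$E^\sigma(Y)=E^\sigma(Y\cup H)+E^{-\sigma}(H).\tag{6}$$

Write $\widehat Y$ for $Y$ together with its holes in $U$. It has no holes, and it is connected if $Y$ is.

Suppose that $U$ lies over $\Sigma$, with $\omega(u)$ cells over $u$. Over a glued pair $u,v$ of $\Sigma$ there are at least $|\omega(u)-\omega(v)|$ free sides. Over a free side of $u$ there are exactly $\omega(u)$. Therefore

$$E^\sigma(U)\ \ge\ \sum_{j\ge1}E^\sigma(\{\omega\ge j\}).\tag{7}$$

In particular, a sheet over a fully stable sheet is stable.

### Proof of Theorem 1

Let $\beta(U)$ be the cycle rank of the graph of $U$, that is, its number of edges minus its number of nodes plus its number of components.

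**Lemma 1.** *If $Y\subseteq U$ has $k$ holes in $U$, then $\beta(Y)\le\beta(U)+k$. In particular, the fill of a connected subset of $G$ is a disk.*

*Proof.* Call four cells glued in a $2\times2$ pattern a square. A run of length $\ell$ has $\ell-1$ glued pairs. A contact of length $\ell$ has $\ell$ glued pairs and $\ell-1$ squares. Thus $\beta$ is the number of components minus

$$\chi=\#\text{cells}-\#\text{glued pairs}+\#\text{squares}.$$

Delete a cell that has $d$ glued neighbors and belongs to $f$ squares. This changes $\chi$ by $d-f-1$. Unless $d=f=4$, those squares link the neighbors into $d-f$ groups, each of which stays connected. The number of components then grows by at most $d-f-1$, so $\beta$ does not increase. If $d=f=4$, then $\beta$ increases by one.

Now delete each component of $U\setminus Y$ in breadth-first order, starting from a cell with a free side when there is one. Only the first cell of a hole can have $d=4$ when it is deleted. ∎

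**Lemma 2.** *If $U$ is not fully stable, it has a connected unstable subset $Y$ with $\beta(Y)\le\beta(U)$. In particular, in a $q$-stable instance every disk of size at most $q$ is fully stable.*

*Proof.* Take an unstable subset $Y$ with the fewest free sides. Every nonempty sheet has a free side, so additivity shows that $Y$ is connected. If $Y$ had a hole $H$, then (6) would make $Y\cup H$ or $H$ unstable, and both have fewer free sides. So $Y$ has no holes, and Lemma 1 applies. ∎

A set $X\subseteq G$ is *$\sigma$-forced* if every optimal labeling, for either exterior label, equals $\sigma$ on $X$. A *$\sigma$-block* is a set $K=\operatorname{fill}(X)$ with $c(\partial K)<\infty$, where $X$ is nonempty, connected and $\sigma$-forced. We call $X$ a *support* of $K$. Every cell of $K$ with a side in $\partial K$ belongs to $X$.

**Lemma 3.** *Let $U$ be a sheet with $c(\partial U)<\infty$. Suppose that $Y\subseteq U$ is nonempty and connected, that $\widehat Y=U$, and that $E^\sigma(Y)<E^\sigma(Z)$ for every $Z\subsetneq Y$. Then $\operatorname{fill}(\pi U)$ is a $\sigma$-block.*

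*Proof.* Fix an optimal labeling. Let $B$ consist of the cells of $Y$ whose positions have label $-\sigma$. Let $\omega(u)$ count the cells of $B$ over $u$, with $\omega=0$ on the exterior.

For each $j\ge1$ separately, relabel $\{\omega\ge j\}$ with $\sigma$. By optimality, each change in energy is nonnegative. The sum of these changes is

$$A=-\sigma w(B)+\sum_{\substack{uv:\ \text{both}\\ \text{labeled }-\sigma}}c_{uv}|\omega(u)-\omega(v)|-\sum_{\substack{uv:\ u\text{ labeled }-\sigma\\ v\text{ labeled }\sigma}}c_{uv}\,\omega(u)\ \ge0.$$

The last sum is finite because the labeling has finite energy.

On the other hand, $E^\sigma(Y)-E^\sigma(Y\setminus B)$ equals $-\sigma w(B)$, plus the capacity of the sides of $B$ that are free in $Y$, minus the capacity of the gluings between $B$ and $Y\setminus B$. Over a side in the first sum, cells of $B$ can be glued only to cells of $B$, so at least $|\omega(u)-\omega(v)|$ sides are free. Gluings between $B$ and $Y\setminus B$ lie over sides in the second sum, with at most $\omega(u)$ over each. Hence

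$$E^\sigma(Y)-E^\sigma(Y\setminus B)\ge A\ge0.$$

The hypothesis gives $B=\emptyset$, so $\pi Y$ is $\sigma$-forced.

Next let $H$ be a hole of $Y$ in $U$. Suppose that a cell of $H$ projects outside $\operatorname{fill}(\pi Y)$. Then a path in $G\setminus\pi Y$ joins its position to the border of $G$. Cells of $H$ have all four sides glued, so the path lifts to $U$ and stays in $H$. Its last cell lies over the border and has a free side, a contradiction. Thus $\operatorname{fill}(\pi U)=\operatorname{fill}(\pi Y)$. Each boundary side of this set lies under a free side of $U$, and so has finite capacity. ∎

**Lemma 4.** *Merging a list of blocks produces pairwise disjoint blocks that cover the original ones. Freezing them preserves $\Delta$.*

*Proof.* The fill operation is monotone and idempotent. We first show that disjoint connected sets $X_1,X_2$ have nested or disjoint fills. If one lies in a hole of the other, the fills are nested. Otherwise $\operatorname{fill}(X_1)$ is connected and avoids $X_2$. It then lies in the component of $G\setminus X_2$ containing $X_1$, which is not a hole, so the fills are disjoint.

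Consequently, two intersecting blocks of the same sign are nested or have intersecting supports. In both cases the fill of their union is a block. By induction, each group yields a block whose support lies in the union of the supports of its members. Different groups have disjoint supports, by construction when their signs agree and because of the forced labels when they differ. The resulting blocks are nested or disjoint, so the maximal ones are disjoint.

For an exterior label $\rho$, fix the boundary cells of each block at its sign. Let $F(\rho)$ be the least energy when the fields and internal sides of the blocks are left out. Before freezing, the boundary cells are forced. The optimal energy is therefore $F(\rho)$ plus a constant independent of $\rho$.

After freezing, every finite-energy labeling is constant on each block $K$. Switching $K$ to its sign lowers the field term by $c(\partial K)$ and raises the cut term by at most that amount. Some optimal labeling thus gives every block its sign. The optimal energy is again $F(\rho)$ plus a constant, so $\Delta=F(+)-F(-)$ in both instances. ∎

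**Lemma 5 (Seed step).** *Suppose that a round starts with a $q$-stable instance. Every proposal of Step 1 is a block with more than $q$ cells. After Step 2, every disk of size at most $2q$ and every ring of size at most $q$ is stable, provided that it has no cell over a seed.*

*Proof.* Take $U$ and $U'$ from Step 1, with $E^\sigma(U')<0$. Let $Y\subseteq U'$ be inclusion-minimal with $E^\sigma(Y)<0$. It is connected and has lower energy than all its proper subsets. Its completion $\widehat Y$ in $U'$ has $\beta\le1$ by Lemma 1. By Lemma 2, $\widehat Y$ contains an unstable disk or ring, which lies over $U$. Since $U'$ is a smallest one, $\widehat Y=U'$. Lemma 3 shows that $K=\operatorname{fill}(\pi U')$ is a block.

The unstable sheet $U'$ lies over the disk $K$. By (7), $K$ is not fully stable, so $|K|>q$ by Lemma 2.

Removing the distinguished run from $U$ leaves disks of size at most $q$, all fully stable. If $U'$ had no cell over that run, it would lie over one of these disks and be stable by (7). Hence $K$ meets the segment $R$.

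Finally, let $W$ be a disk of size at most $2q$ or a ring of size at most $q$ that is unstable at the start of the round. If $W$ is a disk, choose a centroid of its tree, weighting each run by its size. If it is a ring, choose a run on its cycle. The search for the segment of this run succeeds, so $W$ has a cell over a seed. Freezing does not change the energy of sheets that avoid the seeds, which proves the last claim. ∎

We need one fact about frozen blocks. Let $K$ be frozen, let $c(\partial U)<\infty$, and let $\widetilde K$ be a component of the cells of $U$ over $K$. All sides of $\widetilde K$ over internal sides of $K$ are glued. Each run of $\widetilde K$ therefore maps onto a run of $K$, and has exactly one neighbor over each neighbor of that run. So the graph of $\widetilde K$ is a connected covering of the tree of $K$, and is isomorphic to it. We conclude that

$$\widetilde K\ \text{is an exact copy of}\ K.\tag{8}$$

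**Lemma 6 (Growth step).** *Under the hypothesis of Lemma 5, every proposal of Step 3 is a block, and the instance after Step 4 is $2q$-stable.*

*Proof.* Write $E_1$ for energies after Step 2 and $E_2$ for energies after Step 4. We first establish the following property.

$(\ast)$ *Let $W$ be a disk with $|W|\le2q$, finite $E_1$-energy, and a cell over a seed $K$. Then the cells of $W$ over seeds form a single copy $\widetilde K$ of $K$, and $W\setminus\widetilde K$ is fully stable for $E_1$.*

Seeds have more than $q$ cells, so (8) gives the first claim. The set $W\setminus\widetilde K$ has fewer than $q$ cells, avoids the seeds, and has $\beta\le1$ by Lemma 1. Lemmas 2 and 5 show that it is fully stable.

*The proposals are blocks.* Let $(U_K,\sigma)$ be the minimizer for a seed $K$, with negative energy. Let $Y$ be an inclusion-minimal minimizer of $E_1^\sigma$ among the subsets of $U_K$. Its energy is negative, so it meets $\widetilde K$ by $(\ast)$. It contains $\widetilde K$ because the internal sides of $\widetilde K$ have infinite capacity. Any other component of $Y$ would be stable and could be dropped, so $Y$ is connected.

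The holes of $Y$ avoid $\widetilde K$ and are stable. By (6),

$$E_1^\sigma(\widehat Y)\le E_1^\sigma(Y)\le E_1^\sigma(U_K).$$

By Lemma 1, $\widehat Y$ is a disk, so it competes in Step 3. The tie-breaking rule gives $\widehat Y=U_K$, and Lemma 3 applies.

*The new instance is $2q$-stable.* Let $W$ be a disk with $|W|\le2q$ and finite $E_2$-energy.

Suppose first that $W$ avoids the blocks frozen in Step 4, so that its energies did not change. If it were unstable, it would have a cell over a seed by Lemma 5. The search for that seed would have succeeded, and the seed would lie in a block of Step 4. This is a contradiction.

Otherwise $W$ contains a copy $\widetilde K'$ of a block $K'$ of Step 4, with sign $\sigma$. Each such block contains a seed and has more than $q$ cells. So $W$ has no other cells over these blocks, and $|K'|\le2q$. It follows that $K'$ contains exactly one seed $K$, and that $K'=\operatorname{fill}(\pi U_K)$.

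By $(\ast)$, the set $K'\setminus K$ is fully stable for $E_1$. It contains the holes of $\pi U_K$. It also contains every position covered more than once by $U_K$, because $U_K$ has only one copy of $K$. Now (6), (7) and the choice of $U_K$ give

$$E_1^\sigma(K')\le E_1^\sigma(\pi U_K)\le E_1^\sigma(U_K)\le E_1^\sigma(W).$$

Freezing replaces the total field of $K'$ by $\sigma c(\partial K')$. Therefore

$$E_2^\sigma(W)=E_1^\sigma(W)-E_1^\sigma(K')\ge0.$$

For the opposite sign,

$$E_2^{-\sigma}(W)=c(\partial W)+c(\partial K')+\sigma w(W\setminus\widetilde K')\ \ge\ E_1^{-\sigma}(W\setminus\widetilde K')\ \ge0.$$

The first inequality holds because every free side of $W\setminus\widetilde K'$ is free in $W$ or faces $\widetilde K'$. The second follows from $(\ast)$. ∎

It remains to carry out the searches. A *segment of a sheet* $\Sigma$ is an interval of one of its runs. Two such segments touch if their runs are adjacent and they share a column. Sheets over $\Sigma$ are exactly the graphs labeled by these segments that obey the two rules of Section 3. The *branches* at a run of a disk are the components left by its removal.

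**Lemma 7.** *Let $|\Sigma|$, $S$ and $t$ be at most $N^{O(1)}$. For every segment $R$ of $\Sigma$, sign $\sigma$ and size $s\le S$, one can find a minimizer of $E^\sigma$ in each nonempty class below, in $O(\log^3N)$ steps with $N^{O(1)}$ workers:*

- *disks over $\Sigma$ of size $s$, with a run labeled $R$ whose branches have size at most $t$;*
- *rings over $\Sigma$ of size $s$, with a run labeled $R$ on the cycle.*

*Proof.* Shortest paths in an acyclic graph of polynomial size take $O(\log^2N)$ steps, by repeated $(\min,+)$ squaring. We store a minimizer with every table entry.

Let $\mathcal P$ be a set of at most two segments that touch $R$ along disjoint contacts. Define $T_t(R,\mathcal P,s)$ as the least energy of a disk of size $s$ rooted at $R$, with branches of size at most $t$, in which the root's sides facing $\mathcal P$ are *reserved*. A reserved side is neither glued nor charged. Write $T$ for the same quantity without the bound on branches.

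*From $T$ at sizes up to $t$, compute $T_t$.* Charge the field of $R$ and its two end sides. Scan its upper sides from left to right, then its lower sides, recording the position and the size used so far. There are three moves:

- pass a reserved side at no cost;
- leave an unreserved side free and pay its capacity;
- attach a branch of size $s'\le t$, rooted at a segment $R'$ whose contact with $R$ starts at the current position and has no reserved side. Pay $T(R',\{R\},s')$ and move past the contact.

Complete scans correspond exactly to the admissible choices of branches. This is an acyclic shortest path problem.

*From $T_t$, compute $T(R,\{R_0\},s)$ for $s\le2t$.* In a disk of size at most $2t$, start at the root and repeatedly enter a largest child subtree until a leaf is reached. This gives a path $R_1=R,\dots,R_k$, and all branches off the path have size at most $t$. The required value is therefore the minimum of

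$$\sum_{i<k}T_t(R_i,\{R_{i-1},R_{i+1}\},s_i)+T_t(R_k,\{R_{k-1}\},s_k),\qquad \sum_is_i=s,\tag{9}$$

where the two contacts at each interior term must be disjoint. Conversely, every such sum describes a valid disk, since different pieces are allowed to overlap in position. Minimizing (9) is a shortest path problem whose states are two consecutive segments and the size used so far.

Start with $t=\frac12$, where no branch is allowed. After $O(\log N)$ doublings, all entries $T(R,\{R_0\},s)$ with $s\le S$ are known. One more scan gives $T_t(R,\emptyset,s)$, which handles the first class.

A ring is a cycle of runs with branches attached. For the second class, minimize the cyclic version of (9), using $T_S$ and trying every choice of the first two segments. ∎

We can now finish the proof of Theorem 1. Every instance is $\frac12$-stable. By Lemmas 4–6, each round preserves $\Delta$ and turns a $q$-stable instance into a $2q$-stable one. At the end, the disk $G$ is fully stable by Lemma 2. Both constant labelings are then optimal, and $\Delta=-w(G)$.

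There are $O(\log N)$ rounds. Lemma 7 performs all the searches, with $\Sigma=G$, or with $\Sigma=U$ when finding $U'$. Merging and filling are connectivity computations and take $O(\log^2N)$ steps. The total is $O(\log^4N)$. ∎

### Proof of Theorem 2

Every field created by Algorithm 1 is zero or a signed sum of input capacities. All the finite numbers it computes are therefore integer combinations of the input data with polynomially bounded coefficients. Its control flow depends on the data only through comparisons of these numbers.

Treat all vertices $v$ in parallel. By (4) and Theorem 1, any given $\lambda_0$ can be compared with $p_v$ in $O(\log^4m)$ steps. Following Megiddo [17], simulate the computation of $\Delta_v(\lambda)$ at the unknown value $\lambda=p_v$, storing each number as an affine function of $\lambda$.

A comparison asks for the sign of an affine function. If the function is not constant, compute its root and compare that root with $p_v$. All comparisons of one parallel step are resolved at the same time.

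If some root equals $p_v$, we are done. Otherwise all comparisons have the same outcomes throughout a neighborhood of $p_v$, and the final affine function equals $\Delta_v(\lambda)$ there. By (4) it is nonconstant, and its root is $p_v$.

Each of the $O(\log^4m)$ simulated steps costs $O(\log^4m)$ steps, and the number of workers remains polynomial. The slopes are polynomially bounded integers, so the divisions are allowed by Assumption 1. For rational input, all numbers have polynomial length and each arithmetic operation is in NC. ∎

### Proof of Theorem 3

Delete the arcs entering sources and those leaving sinks, which does not change the maximum flow value. Let $Z$ be the set of terminals. For $A\subseteq Z$, let $\rho(A)$ be the least capacity of the arcs leaving a set $X$ with $X\cap Z=A$.

For the indicator $\mathbf x$ of $X$, an arc $uv$ contributes $\frac12c_{uv}(|x_u-x_v|+x_u-x_v)$. Sufficiently large fields enforce $X\cap Z=A$. Computing $\rho(A)$ and a minimizing set is thus an instance of (3), solved by finding all $\Delta_v$ in parallel. Taking $A$ to be the sources gives a minimum cut.

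Order the terminals as $z_1,z_2,\dots$, with the sources first. In parallel, compute

$$d(z_i)=\rho(\{z_1,\dots,z_i\})-\rho(\{z_1,\dots,z_{i-1}\}),$$

and put $d=0$ on all other vertices. The function $\rho$ is submodular, with $\rho(\emptyset)=\rho(Z)=0$. By Edmonds' greedy theorem [22], $d(A)\le\rho(A)$ for all $A\subseteq Z$. Hence $d(V)=0$, and $d(X)$ is at most the capacity leaving $X$ for every $X$.

By Gale's theorem [22], these conditions imply that a feasible flow with net outflows $d$ exists. Its value is $\rho$ of the set of sources, so it is maximum. Miller and Naor [10] find a feasible planar flow with prescribed net outflows in $O(\log^2m)$ steps with polynomially many workers, using shortest paths in the dual graph. ∎

### Proof of Theorem 4

**(a)** Deciding whether the maximum $s$–$t$ flow value is odd, for integer capacities written in binary, is P-complete [7]. For binary variables, the cut cost of an arc $ij$ is

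$$c_{ij}(\xi_i-\xi_j)_+=\min\{c_{ij}(\zeta-\xi_j):\ \zeta\in\{0,1\},\ \xi_i\le\zeta,\ \xi_j\le\zeta\}.$$

Large linear terms fix $\xi_s=1$ and $\xi_t=0$. It therefore suffices to minimize a linear function $\sum_ib_i\xi_i$ of binary variables, subject to constraints $\xi_i\le\xi_j$ numbered $a=1,2,\dots$.

Assign a connected group of grid vertices to each variable. The group of $i$ contains row $2i$ of the first layer. For each constraint $a$ of the form $\xi_i\le\xi_j$, it also contains column $2a$ of the third layer and the middle-layer vertices $(2i,2a,2)$ and $(2j,2a,2)$. The only edges between different groups join $u_a=(2j,2a,2)$ to $v_a=(2j,2a,1)$.

Call the remaining vertices idle, and give them $y=-7$. At each other vertex, start with $y$ equal to its number of idle neighbors. For every constraint $a$, subtract $1$ at $u_a$ and add $1$ at $v_a$. Finally, subtract $b_i/B$ at one vertex $r_i$ of group $i$, where $B>\sum_i|b_i|$.

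By Section 2, the set $\{p>0\}$ minimizes $\mathcal E$ for the field $\mathbf y$. Degrees are at most six, so no minimizer contains an idle vertex. For a set without idle vertices, with indicator $\mathbf x$,

$$\mathcal E=\#\{\text{cut edges within groups}\}+2\sum_a(x_{u_a}-x_{v_a})_++\frac1B\sum_ib_ix_{r_i}.$$

The last term has absolute value below one. Splitting a group or violating a constraint thus gives positive energy, whereas the empty set has energy zero. So $\{p>0\}$ encodes an optimal $\boldsymbol\xi$.

**(b)** Let $a_1,\dots,a_k$ be positive integers, each larger than the sum of the later ones. Deciding whether an integer $W$ is a subset sum of them is P-complete [23]. Define

$$t_0=2W-\sum_ja_j,\qquad t_j=|t_{j-1}|-a_j.$$

The sign of a sum $\sum_{i\ge j}\pm a_i$ is the sign of its first term. By induction, $W$ is a subset sum exactly when $t_k=0$.

Introduce variables $x_{j,i}$ for $0\le j\le k$ and $1\le i\le k+1-j$. The *parents* of $(j,i)$ are $(j+1,i-1)$ and $(j+1,i)$, where a missing parent stands for the constant zero. Let $x^{\rm ev}_{j,i}$ and $x^{\rm od}_{j,i}$ be the values of the parents with even and odd second index. With $M_j=2^{k-j}$, $b_0=t_0$ and $b_j=-a_j$ for $j\ge1$, consider

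$$\max\sum_{j,i}(-1)^ib_jx_{j,i}\quad\text{subject to}\quad x^{\rm od}_{j,i}-M_j\le x_{j,i}\le x^{\rm ev}_{j,i}+M_j.\tag{10}$$

The constraints of rows $j+1,\dots,k$ imply $|x_{j+1,i}|<M_j$. The intervals in row $j$ are therefore always nonempty.

Eliminate the rows in the order $0,1,\dots,k$. Suppose that row $j$ currently has coefficients $(-1)^it_j$, as row $0$ does. Maximizing over a variable with coefficient $\tau$ adds $(\tau)_+$ to the coefficient of its even parent, adds $-(-\tau)_+$ to that of its odd parent, and contributes the constant $M_j|\tau|$. Each vertex of row $j+1$ has two children, with coefficients $t_j$ and $-t_j$. Its coefficient becomes $(-1)^i(|t_j|-a_{j+1})=(-1)^it_{j+1}$. The value of (10) is thus the integer

$$\sum_{j=0}^k(k+1-j)M_j|t_j|.$$

Changing $M_k$ from $1$ to $0$ lowers this value by exactly $|t_k|$. Two values of (10) therefore decide the subset sum problem.

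It remains to obtain such a value from a proximal step. The numbers $(\pm\tau)_+$ above are optimal Lagrange multipliers, and they are at most $B=|t_0|+\sum_ja_j$. Penalizing each constraint by $2B$ times its violation therefore preserves the optimal value. Add a ground variable $x_0$ and replace every $x_{j,i}$ by $x_{j,i}-x_0$. The negated, penalized objective then has the form

$$\Phi(\mathbf x)=h(\mathbf x)-\langle\mathbf g,\mathbf x\rangle+\text{const},$$

where $h$ is a sum of terms $B|x_u-x_v-d_{uv}|$. Its graph is a triangular piece of the square grid, with the ground vertex placed in the outer face. It is planar.

The function $\Phi$ has a minimizer $\mathbf x^*$ with $\|\mathbf x^*\|_2^2\le D=(k+1)^24^{k+1}$. For $\eta=2D$, the point $\mathbf p=\mathrm{Prox}_{\eta,h}(\eta\mathbf g)$ minimizes $\Phi+\|\cdot\|_2^2/(2\eta)$. Hence $\min\Phi\le\Phi(\mathbf p)\le\min\Phi+\frac14$, and rounding $-\Phi(\mathbf p)$ to the nearest integer gives the value of (10).

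Both constructions and their decoding steps are in NC, which completes the proof. ∎
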